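# Optimal Sample Complexity Bounds for Quasiconvex Optimization under the Kurdyka-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth functions satisfying a Kurdyka-Łojasiewicz inequality with exponent $\alpha>1/2$ are polynomially harder to optimize from bandit feedback than convex functions. We determine how much of this difficulty remains when the sublevel sets are convex. If the regularity conditions hold slightly above the starting level, the optimal sample complexity in every fixed dimension $d$ is $\widetilde\Theta\big(\epsilon^{-2-(2\alpha-1)(1-(2/3)^d)}\big)$. We also find the optimal rate when they hold only up to the starting level, and the transition between the two regimes.

## 1 Introduction

In zeroth-order optimization with bandit feedback, a learner minimizes an unknown function from noisy values at points of its choice. In fixed dimension, a bounded convex problem can be solved to accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2})$ samples (Agarwal et al., 2013). Yu et al. (2023) replaced convexity by smoothness and a Kurdyka-Łojasiewicz (KL) inequality with exponent $\alpha\in(1/2,1)$. They proved that for $d\le5$ the optimal cost is $\widetilde\Theta\big(\epsilon^{-2}\kappa^{d(d+3)/(2(d+5))}\big)$, where $\kappa\asymp\epsilon^{1-2\alpha}$ is an effective condition number.

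Their hard instance is a narrow, shallow valley ending in a wider, deep well. It is non-convex in two ways. It becomes steeper on the way down, and for $d\ge2$ its sublevel sets are non-convex. The first defect already appears when a convex loss is observed through an increasing link function, while the second does not. This suggests a question: *What does bandit optimization under the KL condition cost when all sublevel sets are convex?*

We answer it in every dimension, up to logarithmic factors. The answer depends on a *margin* $m\ge0$, meaning that the KL and smoothness conditions hold on $\{f\le f(0)+m\}$. The setting of Yu et al. is $m=0$. The table gives the exponent $e$ in the optimal sample complexity $\widetilde\Theta(\epsilon^{-2}\kappa^e)$.

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| General (Yu et al., 2023) | 1/3 | 5/7 | 9/8 | 14/9 | 2 | at least 2 |
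| Quasiconvex, $m=0$ | 1/3 | 2/3 | 1 | 3/2 | 2 | 2 |
| Quasiconvex, small fixed $m>0$ | 1/3 | 5/9 | 19/27 | 65/81 | 211/243 | $1-(2/3)^d$ |

With a margin, fewer than $\epsilon^{-3}$ samples suffice in any fixed dimension, although each additional dimension strictly increases the exponent. The worst sublevel sets have $d$ different widths, each the $3/2$ power of the previous one in suitable units. We also show that a margin alone leaves the first row unchanged, so the improvement needs quasiconvexity.

**Related works on convex and quasiconvex bandits.** The rate $\epsilon^{-2}$ is optimal for convex problems (Shamir, 2013); see Carpentier et al. (2026) for a sharp one-dimensional result. Yu and Mannor (2011) obtain the same exponent for unimodal functions on an interval whose slope is bounded above and below. Hazan et al. (2015) treat stochastic quasiconvex problems in higher dimension using gradients. We know of no earlier matching bounds for smooth quasiconvex KL functions with $\alpha>1/2$ under bandit feedback when $d\ge2$.

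**Related works on non-convex optimization.** Akhavan et al. (2023) analyze noisy zeroth-order methods for $\alpha=1/2$. Recent tight bounds under gradient dominance concern first-order oracles (Masiha et al., 2026; Ou and Wang, 2026). Bull (2015) attains $\widetilde O(\epsilon^{-2})$ for functions that stay regular under zooming, and Wang et al. (2019) give local minimax rates in terms of level-set volumes. These works do not exploit convexity of the sublevel sets.

## 2 Optimal Quasiconvex Bandit Optimization under KL Conditions

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with infimum $f^*$. At time $i$, an adaptive randomized algorithm chooses $x_i$ and observes $f(x_i)+w_i$. Given the past and $x_i$, the noise $w_i$ is centered and 1-sub-Gaussian. The simple regret is $f(x_T)-f^*$.

Fix $\alpha\in(1/2,1)$ and $C_1,C_2>0$. For $m\ge0$ put $\mathcal X_m=\{x:f(x)\le f(0)+m\}$. We use three conditions.

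**(A1)** (KL inequality). $\|\nabla f(x)\|\ge C_1(f(x)-f^*)^\alpha$ for $x\in\mathcal X_m$.

**(A2)** (Smoothness). For $x,x'\in\mathcal X_m$,
$$f(x')\le p_x(x'):=f(x)+\langle\nabla f(x),x'-x\rangle+C_2\|x'-x\|^2.$$

**(A3)** (Quasiconvexity). Every sublevel set of $f$ is convex.

Let $\mathcal F_m$ be the class defined by (A1) and (A2), and let $\mathcal Q_m$ be its subclass satisfying (A3). Define
$$\kappa=\frac{C_2}{C_1^2}\epsilon^{1-2\alpha},\qquad b_d=\min\Big\{2,\max\Big\{\frac d3,\frac{d-1}2\Big\}\Big\},$$
$$N_+=\epsilon^{-2}\kappa^{1-(2/3)^d},\qquad N_0=\epsilon^{-2}\kappa^{b_d},\qquad N(m)=\max\big\{N_+,\min\{m^{-2},N_0\}\big\}.$$

All statements concern $\epsilon\le\epsilon_0(d,\alpha,C_1,C_2)$. The positive constants $c,C$, and those in $O$ and $\Omega$, depend only on $d$. The notation $\widetilde O$ also hides powers of $\log(1/\epsilon)$. Note that $N(0)=N_0$, and that $N(m)=N_+$ for $m\ge\epsilon$.

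**Theorem 1.** *For every $d\ge1$ and $m\ge0$, some algorithm using $\widetilde O(N(m))$ samples has expected simple regret at most $\epsilon$ on every $f\in\mathcal Q_m$.*

We derive this from a high-probability statement.

**Theorem 2.** *For every $d\ge1$, $m\ge0$ and $\delta\in(0,1)$, some algorithm using $O\big(N(m)\log^{12}\frac1{\epsilon\delta}\big)$ samples has simple regret at most $4\epsilon$ with probability at least $1-\delta$ on every $f\in\mathcal Q_m$.*

The lower bounds have no logarithmic loss. In both, the noise is i.i.d. standard Gaussian and $m_0>0$ depends only on $d,\alpha,C_1,C_2$.

**Theorem 3.** *For every $d\ge1$ and $0\le m\le m_0$, expected simple regret $\epsilon$ over $\mathcal Q_m$ requires $\Omega(N(m))$ samples.*

**Theorem 4.** *For every $d\ge1$ and $0\le m\le m_0$, expected simple regret $\epsilon$ over $\mathcal F_m$ requires $\Omega\big(\epsilon^{-2}\kappa^{\min\{2,\,d(d+3)/(2(d+5))\}}\big)$ samples.*

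**Remark 2.1.** The instances giving $\Omega(N_+)$ have globally Lipschitz gradients. Each is a *known* increasing transform of a *separable convex* function. These extra assumptions therefore do not improve the rate $N_+$.

**Remark 2.2.** Theorem 4 with $m=0$ is due to Yu et al. (2023). Their instances are nearly constant above the starting level, so a fixed positive margin requires a modified construction.

## 3 Proofs for Quasiconvex Bandit Optimization

Write $B$ for the closed unit ball and $|K|$ for volume. Set
$$\gamma=C_1\epsilon^\alpha,\qquad \ell=\sqrt{\epsilon/C_2},\qquad \lambda=\frac{\epsilon}{\gamma\ell}=\sqrt\kappa .$$
Both the algorithm and the main lower bound use the sequence
$$r_k=\lambda^{(2/3)^{d+1-k}},\qquad 1\le k\le d+1. \tag{1}$$
It satisfies $r_{k+1}=r_k^{3/2}$, $r_{d+1}=\lambda$ and $r_1\cdots r_{k-1}=(r_k/r_1)^2$.

### 3.1 An Informal Example: The 2D Rate

Suppose that the current sublevel set is a known rectangle with sides $a_1\ell\le a_2\ell$. The KL inequality says that lowering the level by $\eta$ moves its boundary by at most $\eta/\gamma$. Smoothness keeps a disc of radius $\ell$ inside. There are three ways to make progress, with costs given in units of $\epsilon^{-2}$.

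1. Shrink the short side. This takes a few measurements of precision $\gamma a_1\ell$ and costs $(\lambda/a_1)^2$.
2. Shrink the long side. Precision $\gamma a_2\ell$ suffices, but the lower set may be any of $a_1$ thin strips. The cost is $a_1(\lambda/a_2)^2$.
3. Search for the disc at precision $\epsilon$, at cost $a_1a_2$.

The three costs agree when $(a_1,a_2)=(r_1,r_2)$, where they equal $\kappa^{5/9}$. Squares would give only $\kappa^{1/2}$.

### 3.2 Widths, Probes and Simplex Rounding

By Proposition 3 of Yu et al. (2023), every $f\in\mathcal F_0$ satisfies $f(0)-f^*\le\bar G:=(4C_2/C_1^2)^{1/(2\alpha-1)}$ and has a minimizer $x^*$ of norm at most $\bar G^{1-\alpha}/(C_1(1-\alpha))$. Let $\mathcal D$ be the closed ball about the origin with twice this radius. Put
$$K_t=\{x\in\mathcal D:f(x)\le t\},\qquad \bar t=f(0)+m.$$

The next facts are proved in Appendix A. Part (b) is a form of the known link between KL inequalities and Lipschitz dependence of sublevel sets (Bolte et al., 2010).

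**Proposition 1.** *Let $f\in\mathcal Q_m$ and $f(0)\ge f^*+3\epsilon$.*

*(a) If $x\in\mathcal X_m$ and $p_x(x')<\bar t$, then $f(x')\le p_x(x')$.*

*(b) If $f^*+\epsilon\le s\le t\le\bar t$, every point of $\{f\le t\}$ is within $(t-s)/\gamma$ of $\{f\le s\}$. Moreover, $K_t\subseteq K_s+4\gamma^{-1}(t-s)B$.*

*(c) The set $K_{f^*+\epsilon}$ contains a ball of radius $\ell$.*

The following proposition extends the three options of Section 3.1 to every dimension.

**Proposition 2.** *For every convex body $K$ there is $k\in\{1,\dots,d+1\}$ with the following property. If a convex body $K'$ contains a ball of radius $\ell$ and $K\subseteq K'+\frac12\ell r_kB$, then*
$$|K'|\ge \frac{c\,|K|}{r_1\cdots r_{k-1}}.$$

*Proof.* Define the widths
$$\rho_i(K)=\inf_E\sup_{x\in K}\operatorname{dist}(x,E),$$
where $E$ ranges over affine subspaces of dimension $d-i$. They are nondecreasing in $i$ and monotone in $K$, and for an ellipsoid they are the semi-axes. By John's theorem, $|K|$ and $\prod_i\rho_i(K)$ agree up to constant factors.

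Let $k$ be the first index with $\rho_k(K)\ge\ell r_k$, or $d+1$ if there is none. The hypotheses give
$$\rho_i(K')\ge\max\{\ell,\ \rho_i(K)-\ell r_k/2\}.$$
Hence $\rho_i(K')/\rho_i(K)$ is at least $1/r_i$ for $i<k$, and at least $1/2$ for $i\ge k$. Multiply these bounds. ∎

Let $L=\lceil\log^2\frac1{\epsilon\delta}\rceil$. The routine $\mathrm{Upper}(x,\eta)$ returns $+\infty$ if $x\notin\mathcal D$. Otherwise it returns $\eta/2$ plus the average of $\lceil L/\eta^2\rceil$ samples at $x$. In that case, except with probability $2e^{-L/8}$,
$$f(x)\le \mathrm{Upper}(x,\eta)\le f(x)+\eta. \tag{2}$$

For a nondegenerate simplex $\Delta$, let $\Delta^+$ be the set of points whose barycentric coordinates all have absolute value at most 4. Then $|\Delta^+|\le C|\Delta|$.

**Definition 1.** A pair $(\Delta,t)$ is a *rounding* if $\Delta\subseteq K_t\subseteq\Delta^+$. A *probe* is a triple $(S,n,\eta)$, where $S$ is a convex body, $n\ge1$ and $0<\eta\le1$. Its *cost* is $n/\eta^2$. It *reaches level $s$* if $|S\cap K_s|\ge|S|/n$.

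> **Algorithm 1: Step(list of probes)**
>
> 1. For each probe $(S,n,\eta)$, draw $\lceil Ln\rceil$ uniform points of $S$ and apply $\mathrm{Upper}(\cdot,\eta)$. Let $\Delta$ be spanned by the $d+1$ points with the smallest values, and let $t$ be the largest of those values.
> 2. Keep the triple $(\Delta,t,\eta)$ minimizing $t+\eta$. If $t=+\infty$, report failure.
> 3. Repeat at most $L$ times:
>    - Draw $L$ uniform points of $\Delta^+$ and apply $\mathrm{Upper}(\cdot,\eta/L)$.
>    - Look for a point with value at most $t+\eta/L$ and a barycentric coordinate of absolute value at least 2. If there is none, leave the loop.
>    - Replace the corresponding vertex by that point, and increase $t$ by $\eta/L$.
> 4. Return $(\Delta,t)$.

Growing a simplex by volume-doubling exchanges goes back to Lenstra (1983); see also Awerbuch and Kleinberg (2008). Here the level must rise after each exchange, because sublevel sets at statistically indistinguishable levels can have very different shapes.

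All probes used in the analysis have $n$ and $1/|S|$ bounded by $\epsilon^{-C}$. Call an event *negligible* if its probability is at most $(L/\epsilon)^Ce^{-cL}$. For small $\epsilon$, a union of $(L/\epsilon)^C$ such events has probability at most $\delta$.

**Proposition 3.** *Given at most $L$ probes, each of cost at most $M$, Step uses $O(L^5M)$ samples. If one of them, $(S,n,\eta)$, reaches level $s$, then outside a negligible event Step returns a rounding $(\Delta,t)$ with $t\le s+2\eta$. Each vertex of $\Delta$ has a recorded Upper value at most $t$.*

The proof is in Appendix B.

### 3.3 Proof of the Upper Bounds

The algorithm repeatedly samples from an approximation of the current sublevel set, as in pure adaptive search (Zabinsky and Smith, 1992). It tries several trade-offs between the number and precision of measurements, in the spirit of Hyperband (Li et al., 2018).

> **Algorithm 2: Quasiconvex Search**
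>
> 1. Record $\mathrm{Upper}(0,\epsilon)$.
> 2. Obtain $(\Delta,t)$ by applying Step to the initial probes specified below.
> 3. Repeat $L$ times: replace $(\Delta,t)$ by the output of Step on the probes
> $$\big(\Delta^+,\ Cr_1\cdots r_{k-1},\ \eta_k\big),\qquad \eta_k=\frac{\epsilon r_k}{24\lambda},\quad 1\le k\le d+1.$$
> 4. At the end, or at the first failure, return the point with the smallest recorded Upper value.

*Proof of Theorem 2.* We discard negligible events. By (2), it suffices to record a value at most $f^*+4\epsilon$. The first line does so if $f(0)<f^*+3\epsilon$. Assume from now on that $f(0)\ge f^*+3\epsilon$.

**Descent.** Let $(\Delta,t)$ be a rounding with $f^*+2\epsilon<t\le\bar t$. Define
$$\tau=\inf\{s\ge f^*+\epsilon:\ |K_s|\ge|K_t|/2\}.$$
Then $\tau\le t$, and $|K_\tau|\ge|K_t|/2$ by right-continuity. Take $k$ from Proposition 2 for $K=K_\tau$, and put $s=\max\{\tau-3\eta_k,f^*+\epsilon\}$.

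By Proposition 1, $K_s$ contains a ball of radius $\ell$ and $K_\tau\subseteq K_s+\frac12\ell r_kB$. Also $K_s\subseteq\Delta^+$ and $|\Delta^+|\le C|K_\tau|$. Hence the $k$th probe reaches level $s$, provided its constant $C$ is large enough. The next rounding has level
$$t'\le s+2\eta_k\le\max\{\tau-\eta_k,\ f^*+2\epsilon\}.$$

If $t'\le f^*+2\epsilon$, we are done. Otherwise $f^*+\epsilon<t'<\tau$, so $|K_{t'}|<|K_t|/2$. This cannot happen $L$ times, because $2^{-L}|\mathcal D|<|\ell B|$. By (1), every probe has cost
$$C\,\frac{r_1\cdots r_{k-1}\,\lambda^2}{\epsilon^2r_k^2}=C\,\frac{\lambda^2}{\epsilon^2r_1^2}=CN_+.$$
The descent therefore uses $O(L^6N_+)$ samples.

**Initialization.** We need a first rounding with $t\le\bar t$. By Proposition 3, it is enough that some initial probe reaches a level $s$ with $s+2\eta\le\bar t$. There are three cases.

*Case 1: $m^{-2}\le N_0$.* Put $m'=\min\{m,\epsilon\}$. Proposition 1(a), applied to a gradient step, gives $\|\nabla f(0)\|^2\le4C_2\bar G$. Applying it again gives $f\le f(0)+m'/2$ on $m'\epsilon B$. The probe $(m'\epsilon B,1,m'/4)$ thus suffices. Its cost is $16/m'^2\le16N(m)$.

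*Case 2: $m^{-2}>N_0$ and $d\ge5$.* Put $h=\gamma/(4C_2)$. By (A1), $\|\nabla f(0)\|\ge\gamma$, so a constant fraction of $hB$ satisfies $\langle\nabla f(0),x\rangle\le-\gamma h/2$. At these points Proposition 1(a) gives
$$f(x)\le f(0)-\gamma h/4=f(0)-\epsilon/(16\kappa).$$
Use the probe $(hB,C,\epsilon/(32\kappa))$, whose cost is $O(N_0)$.

*Case 3: $m^{-2}>N_0$ and $d\le4$.* Use the probes
$$\big(2\lambda^{2/3}\ell B,\ C\lambda^{2d/3},\ \epsilon/2\big)\qquad\text{and}\qquad\big(3v\ell B,\ Cv^{d-1},\ \epsilon v/(6\lambda)\big),$$
where $v$ ranges over the numbers $2^i\lambda^{2/3}\le3\lambda$ with $i\ge0$. Each has cost at most $C\epsilon^{-2}\lambda^{\max\{2d/3,\,d-1\}}=CN_0$.

Proposition 1(b) gives a point $z$ with $\|z\|\le2\lambda\ell$ and $f(z)\le f(0)-2\epsilon$. By part (a), $f\le f(0)-\epsilon$ on a half-ball of radius $\ell$ about $z$. This half-ball contains a ball $B'$ of radius $\ell/2$, whose center $z'$ has norm at most $3\lambda\ell$.

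If $\|z'\|\le\lambda^{2/3}\ell$, the first probe reaches $f(0)-\epsilon$. Otherwise $v\ell\le\|z'\|\le2v\ell$ for some listed $v$. Part (b) then gives a point $y$ with
$$\|y\|\le v\ell/3,\qquad f(y)\le s:=f(0)-\epsilon v/(3\lambda).$$
By quasiconvexity, the convex hull of $y$ and $B'$ lies in $K_s\cap3v\ell B$. Its volume is at least $cv\ell^d$, so the probe indexed by $v$ reaches $s$. In both situations $s+2\eta=f(0)$.

The total number of samples is $O(L^6N(m))$. ∎

*Proof of Theorem 1.* Apply Theorem 2 with $\delta=\epsilon/\bar G$, obtaining $\hat x$. Sample each of $\hat x$ and $0$ a further $\lceil\epsilon^{-2}\rceil$ times, and return the one with the lower average. The expected excess over $\min\{f(\hat x),f(0)\}$ is at most $\sup_{u\ge0}ue^{-u^2/(4\epsilon^2)}\le\epsilon$. The expected regret is therefore at most $4\epsilon+\delta\bar G+\epsilon=6\epsilon$. Replace $\epsilon$ by $\epsilon/6$. ∎

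## 4 Lower Bounds for Quasiconvex Optimization under KL Conditions

We use the following version of Proposition 7 of Yu et al. (2023).

**Proposition 4.** *Let $f$ be a random function and $f^0$ a fixed one. Suppose that for every $x$,*
$$\mathbb P\big(f(x)-f^*\le4\epsilon\big)\le\tfrac14,\qquad \mathbb E\big(f(x)-f^0(x)\big)^2\le V.$$
*Then an algorithm with expected simple regret at most $\epsilon$ needs $T\ge1/V$.*

*Proof.* By Markov's inequality, the output is $4\epsilon$-optimal with probability at least $3/4$. If the observations come from $f^0$ instead, the output is independent of $f$ and this probability is at most $1/4$. The chain rule bounds the average Kullback-Leibler divergence $\mathrm{KL}(\mathbb P_{f^0}\|\mathbb P_f)$ by $TV/2$. Pinsker's inequality gives $1/2\le\sqrt{TV}/2$. ∎

We build the instances in normalized units. In this section $\lambda$ is a large parameter, to be set to a constant multiple of $\sqrt\kappa$. For a $C^1$ function $F$, write $G=F-\min F$. Call $F$ *regular* if, for a constant $A\ge1$ depending only on $d$, the function $F-\frac A2\|x\|^2$ is concave, $G(0)\le A$, and
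$$\|\nabla F\|\ge\frac{\sqrt G}{A\lambda}\ \text{ everywhere},\qquad \|\nabla F\|\ge\frac{\sqrt G}{A}\ \text{ where }G\ge A. \tag{3}$$

**Proposition 5.** *If $F$ is regular and $\lambda=\sqrt\kappa/(2A^2)$, then $f(x)=8\epsilon F\big(x/(2\sqrt A\,\ell)\big)$ belongs to $\mathcal F_m$ for all $m\le m_0$.*

*Proof.* The concavity assumption gives (A2) on all of $\mathbb R^d$. For (A1), it suffices that $\|\nabla F\|\ge2\sqrt{A/\kappa}\,G^\alpha$. When $G\le A$, this follows from (3) and $G^\alpha\le\sqrt{AG}$. When $G\ge A$, it follows from (3) as long as
$$(\epsilon G)^{\alpha-1/2}\le\sqrt{C_2}\big/\big(2A^{3/2}C_1\big).$$
On $\mathcal X_m$ we have $\epsilon G\le\epsilon A+m/8$, so this holds for small $\epsilon$ and $m$. ∎

Under this scaling, $4\epsilon$-optimality means $G\le1/2$.

### 4.1 Nested Slabs

Take numbers $4\le r_1\le\dots\le r_d\le\lambda^{2/3}$, and set
$$D_k=r_k/\lambda,\qquad \sigma_k=3/(r_kD_k^3).$$
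The instance has three ingredients.

*The link.* Let $\Psi(g)=-g^{-1/3}$ for $0<g\le D_1^{-3}$, and continue $\Psi$ by its tangent line. It is concave and increasing, with
$$\Psi(g)\ge-g^{-1/3},\qquad \Psi'(g)=\tfrac13\max\{g^{-4/3},D_1^4\}.$$

*The wells.* Let $W(z)=(1-z^2)^{-6}$ on $(-1,1)$. Let $W_k$ equal $W$ where $|W'|\le\sigma_k$, and continue it to $\mathbb R$ by tangent lines. Then $W_k$ is convex and $\sigma_k$-Lipschitz, its minimum is $W_k(0)=1$, and $W_k(z)\ge\sigma_k(|z|-1)$.

*The walls.* Let $\varphi(s)=s/\lambda+s_+^2$. For $|x|\ge r_k$ put $u_k(x)=\Psi^{-1}(\varphi(|x|-2r_k))$. This is convex and increasing in $|x|$, with $u_k(r_k)=D_k^{-3}$ and $u_k'(r_k)=\sigma_k$. Define the convex $C^1$ function
$$\omega_k(x)=\begin{cases}0,&|x|\le r_k,\\ u_k(x)-D_k^{-3}-\sigma_k(|x|-r_k),&|x|\ge r_k.\end{cases}$$

For $\theta\in\prod_k[-r_k/2,r_k/2]$, set
$$h_k(x)=W_k(x-\theta_k)+\omega_k(x),\qquad F_\theta(x)=\Psi\Big(\frac1d\sum_{k=1}^dh_k(x_k)\Big). \tag{4}$$
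The function $F_\theta$ is quasiconvex, with minimum $-1$ at $\theta$. Informally, a query sees depth about $D_k$ only after it has located $\theta_1,\dots,\theta_{k-1}$. The next statement is proved in Appendix C.

**Proposition 6.** *The function $F_\theta$ is regular, and its gradient is $C$-Lipschitz.*

Write $Y_k=h_k(x_k)^{-1/3}\le1$. The negative part of $F_\theta$ satisfies
$$(F_\theta(x))_-\le d^{1/3}\min_kY_k. \tag{5}$$
The event $Y_k\ge y$ forces $|x_k-\theta_k|\le1+1/(\sigma_ky^3)$. So if $\theta_k$ is uniform on its interval,
$$\mathbb P(Y_k\ge y)\le 2/r_k+(D_k/y)^3. \tag{6}$$
In particular, if $r_d=\lambda^{2/3}$ and $\theta_d$ is uniform, then uniformly in $x$,
$$\mathbb P\big(G(x)\le\tfrac12\big)\le\mathbb P\big(Y_d\ge(8d)^{-1/3}\big)\longrightarrow0\quad\text{as }\lambda\to\infty. \tag{7}$$

*Proof of the bound $\Omega(N_+)$ in Theorem 3.* Choose $r_k$ by (1), and let the $\theta_k$ be independent and uniform. With $D_{d+1}=1$, we have $D_{k+1}^2=r_kD_k^2$ for all $k\le d$.

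Let $Y=\min_kY_k$ and $y\in[D_j,D_{j+1}]$. For $k<j$ we have $(D_k/y)^3\le r_k^{-3/2}$. Independence and (6) give
$$\mathbb P(Y\ge y)\le\frac{C}{r_1\cdots r_{j-1}}\Big(\frac1{r_j}+\frac{D_j^3}{y^3}\Big).$$
Integrating against $2y\,dy$,
$$\mathbb EY^2\le D_1^2+C\sum_{j=1}^d\frac{D_{j+1}^2/r_j+D_j^2}{r_1\cdots r_{j-1}}\le CD_1^2. \tag{8}$$

Take the reference function $F^0=\max\{F_0,-D_1\}$, where $F_0$ is the instance with $\theta=0$. The map $g\mapsto\max\{\Psi(g),-D_1\}$ is $D_1^4/3$-Lipschitz. Replacing $\theta$ by $0$ changes the argument of $\Psi$ by at most $\max_k\sigma_kr_k/2=\frac32D_1^{-3}$. Hence
$$|F_\theta-F^0|\le D_1/2+(F_\theta)_-.$$
By (5), (7) and (8), Proposition 4 applies to the scaled functions with $V=C\epsilon^2D_1^2\le C/N_+$. ∎

### 4.2 The Cost of a Small Margin

It remains to prove the bound $\Omega(\min\{m^{-2},N_0\})$. For $d=1$ it follows from $N_0=N_+$. For $d\ge2$ we construct a random regular quasiconvex $F$ with $G(0)>1/2$ such that, for every $x$,
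$$\mathbb P\big(G(x)\le\tfrac12\big)\le\tfrac14,\qquad \mathbb E\big(F(0)-F(x)\big)_+^2\le C\lambda^{-2b_d}. \tag{9}$$

This suffices, by the clipping device of Yu et al. (2023). Let $f$ be the scaled version of $F$. Let $\chi$ be an increasing $C^1$ function that is the identity on $(-\infty,m]$ and is bounded above by $m+\epsilon/\kappa$. Then $\chi(f-f(0))$ belongs to $\mathcal Q_m$ and has the same $4\epsilon$-optimal points as $f$. Since $b_d\le2$, Proposition 4 applies with $f^0=0$ and $V=C(m^2+1/N_0)$.

*The case $d\ge3$.* Let $e$ be a uniform unit vector, and write $x=se+y$ with $y\perp e$. Let $P$ be even, with $P(0)=0$ and $P'(z)=\min\{z,1\}/\lambda+2(z-\lambda)_+$ for $z\ge0$. Put
$$F(x)=P(s-\lambda)+\|y\|^2.$$
This function is convex with bounded Hessian, and $G(0)=1-1/(2\lambda)$. Both summands satisfy (3). Considering the larger one shows that $F$ does too.

The event $G(x)\le1/2$ requires $s\ge\lambda/3$ and $\|y\|\le1$, so its probability tends to zero. By convexity, $F(0)-F(x)\le\|x\|/\lambda-\|y\|^2$. Also, $F(x)<F(0)$ requires $\|x\|\le3\lambda$. The bound on the measure of a spherical cap gives
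$$\mathbb E(F(0)-F(x))_+^2\le C\sup_{0<v\le3\lambda}\frac{v^2}{\lambda^2}\min\{1,(\lambda v)^{-(d-1)/2}\}\le C\lambda^{-\min\{4,\,d-1\}}.$$
This is (9).

*The case $d=2$.* Use (4) with $r_1=4$, $r_2=R=\lambda^{2/3}$, $\theta_1=0$ and $\theta_2$ uniform. Let $O$ be an independent uniform rotation, and put
$$F(x)=F_\theta\big((0,-2R)+Ox\big).$$
We have $u_k(2r_k)=4D_1^{-3}$, and $u_k/2\le h_k\le6u_k$ outside $(-r_k,r_k)$ by (10) in Appendix C. It follows that $-D_1\le F(0)\le7D_1$, where $D_1=4/\lambda$. So $F$ is regular and $G(0)>1/2$. The first part of (9) follows from (7).

Evaluate $Y_1,Y_2$ at $(0,-2R)+Ox$. By (5),
$$(F(0)-F(x))_+\le7D_1+C\min\{Y_1,Y_2\}.$$
We have $Y_1\le D_1$ unless $|(Ox)_1|\le8$, an event of probability at most $C/(1+\|x\|)$. If $\|x\|\le R$, the formula for $u_2$ gives $Y_2\le C(1+\|x\|)/\lambda$. For any $x$, integrating (6) gives $\mathbb E[Y_2^2\mid O]\le3D_2^2+2/R=5/R$. Therefore
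$$\mathbb E(F(0)-F(x))_+^2\le C\big(\lambda^{-2}+R\lambda^{-2}+R^{-2}\big)\le C\lambda^{-4/3}.$$
This proves (9) and completes the proof of Theorem 3. ∎

Theorem 4 is proved in Appendix D.

## A Proof of Proposition 1

(a) By convexity, $p_x<\bar t$ on the segment $(x,x']$. Also $f<\bar t$ on an initial part of this segment. This follows from continuity if $f(x)<\bar t$, and from $\langle\nabla f(x),x'-x\rangle<0$ if $f(x)=\bar t$. At a first later point with $f=\bar t$, condition (A2) would give $\bar t\le p_x<\bar t$. Hence $x'\in\mathcal X_m$, and (A2) applies.

(b) Let $f(x)\le t$ and $0<\gamma'<\gamma$. Let $y$ minimize $(f(y)-s)_++\gamma'\|y-x\|$. Comparison with $x$ gives $f(y)\le t$ and $\|y-x\|\le(t-s)/\gamma'$. If $f(y)>s$, local minimality gives $\|\nabla f(y)\|\le\gamma'$, contradicting (A1). Letting $\gamma'\uparrow\gamma$ proves the first claim.

For the second claim, let $R$ be the radius of $\mathcal D$ and put $h=(t-s)/\gamma$. Given $x\in K_t$, choose $y$ with $f(y)\le s$ and $\|y-x\|\le h$. Set
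$$y'=(1-\beta)y+\beta x^*,\qquad \beta=\frac{2h}{R+2h}.$$
Since $\|x^*\|\le R/2$, we have $\|y'\|\le R$ and $\|y'-y\|\le\beta(3R/2+h)\le3h$. Quasiconvexity gives $y'\in K_s$.

(c) Apply (a) at $x^*$, where the gradient vanishes. For small $\epsilon$, the ball $x^*+\ell B$ lies in $\mathcal D$. ∎

## B Proof of Proposition 3

Line 1 uses $O(L^3M)$ samples and line 3 uses $O(L^5M)$. We may assume that (2) holds for every call at a point of $\mathcal D$.

A probe reaching level $s$ draws at least $L$ points of $K_s$ in expectation. Outside a negligible event it draws at least $d+1$, and then its value of $t$ is at most $s+\eta$. Line 3 raises the selected level by at most the selected precision. The selection rule therefore makes the final level at most $s+2\eta$.

At all times each vertex has a recorded value at most $t$. By (2) and quasiconvexity, $\Delta\subseteq K_t$.

We next bound the number of exchanges. Consider $d+1$ independent uniform points of a probe region $S$, in affine coordinates with $B\subseteq S\subseteq dB$. Each point after the first is within $\nu$ of the affine hull of its predecessors with probability at most $C\nu$. If none is, the simplex has volume at least $c\nu^d|S|$.

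Take $\nu=2^{-L/(2d)}$ and a union bound over all $(d+1)$-tuples of each probe. Outside a negligible event, the selected simplex has volume greater than $2^{-L}|\mathcal D|$. Each exchange at least doubles this volume, and $\Delta\subseteq\mathcal D$. So there are fewer than $L$ exchanges, and the last pass makes none.

Finally, suppose that $K_t\not\subseteq\Delta^+$ at the start of a pass. By convexity there is $z\in K_t\cap\partial\Delta^+$, and one of its barycentric coordinates has absolute value 4. On the set
$$\tfrac34z+\tfrac14\Delta\subseteq K_t\cap\Delta^+,$$
that coordinate has absolute value at least 2. This set occupies a constant fraction of $\Delta^+$, and any point drawn from it passes the test. The pass thus makes an exchange except with probability $e^{-cL}$. Hence, outside a negligible event, $K_t\subseteq\Delta^+$ at termination. ∎

## C Proof of Proposition 6

All functions below are $C^1$ with locally Lipschitz derivatives, and second derivatives are understood almost everywhere. We use repeatedly that changing $g$ by a constant factor changes $\Psi'(g)$ by at most a constant factor.

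The bounds on $W_k$ give $\frac12D_k^{-3}\le h_k(\pm r_k)\le6D_k^{-3}$. By convexity, $h_k\le6D_k^{-3}$ on $[-r_k,r_k]$. Outside this interval $h_k'=u_k'$ and $u_k\ge D_k^{-3}$. Consequently,
$$\tfrac12u_k\le h_k\le6u_k,\qquad h_k-u_k\le5D_k^{-3}\qquad(|x|\ge r_k). \tag{10}$$

**Smoothness.** We claim that
$$0\le\Psi'(h_k)\,h_k''\le C. \tag{11}$$
For $|x|<r_k$, this follows from $W''\le180W^{4/3}$ and $h_k\le6D_1^{-3}$. For $|x|>r_k$, differentiating the definition of $u_k$ twice gives
$$\Psi'(u_k)u_k''=\varphi''-\Psi''(u_k)(u_k')^2.$$
The first term is at most 2. The second is nonzero only if $u_k<D_1^{-3}$, and then it contributes $4u_k^{1/3}/\lambda^2\le1$. Together with (10), this proves (11).

In particular $h_k''\le Ch_k^{4/3}$. Multiplying by $|h_k'|$ and integrating outward from $\theta_k$ gives $(h_k')^2\le Ch_k^{7/3}$. With $g=\frac1d\sum_kh_k$,
$$\nabla^2F_\theta=\tfrac1d\Psi'(g)\operatorname{diag}(h_k'')+\Psi''(g)\nabla g\nabla g^\top.$$
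Both terms have norm at most $C$, because $h_k\le dg$ and $|\Psi''(g)|\le g^{-7/3}$.

**The gradient bounds.** Put $G_k=1+\Psi(h_k)$. At a given point, choose $k$ maximizing $h_k(x_k)$. Then $g\le h_k$, so $G\le G_k$ and $\|\nabla F_\theta\|\ge|G_k'|/d$. It therefore suffices to check (3) for each one-dimensional function $G_k$.

First let $|x|\le r_k$, and put $z=x-\theta_k$. Since $W_k\le W$ on $(-1,1)$ and $h_k\le6D_1^{-3}$,
$$G_k\le C\min\{z^2,1\}.$$
This also gives $G(0)\le C$. Moreover $|G_k'|\ge\frac13|h_k'|h_k^{-4/3}$. On the curved part of $W_k$, the right side equals $4|z|h_k^{-1/6}\ge c|z|/\lambda$. On the linear part, it is at least $c\sigma_kD_k^4\ge c/\lambda$. Hence $|G_k'|\ge c\sqrt{G_k}/\lambda$. The second inequality in (3) is vacuous here for large $A$.

Now let $|x|\ge r_k$, and put $s=|x|-2r_k$. By (10) and the concavity of $\Psi$,
$$|G_k'|\ge c\varphi'(s)=c(1/\lambda+2s_+),$$
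$$G_k\le1+\varphi(s)+5D_k^{-3}\Psi'(u_k)\le C(1+s_+^2).$$
These imply both inequalities in (3). ∎

## D Proof of Theorem 4

We place a version of the valley of Yu et al. (2023) inside a cone, which supplies the KL inequality above the starting level.

**Construction.** Put $\mu=1/\lambda$ and $R=\lambda^{(d+3)/(d+5)}$, so that $\mu R\to0$. Let $re$, with $\|e\|=1$, be uniform in the shell $R\le r\le2R$. Write $x=se+y$ with $y\perp e$.

Let $U$ be radial, with $U(0)=0$ and radial derivative $\min\{2\|x\|,\mu\}$. Let $Z(x)=H(s)+\|y\|^2$, where $H(0)=-\mu^2$ and
$$H'(s)=\begin{cases}-2\max\{\mu,\ s-r+2\},&s\le r-1,\\ 2(s-r),&s\ge r-1.\end{cases}$$
The minimum of $Z$ is $Z(re)\in[-3,-2]$. For $s\le0$ we have $Z\ge2\mu\|x\|-2\mu^2$. For $s\ge0$ we have $Z\ge-3+\operatorname{dist}(x,[0,re])^2$. Hence $Z>U+\mu^2$ when $\|x\|\ge3R$. Also $Z<U$ when $\|x\|<\mu/2$.

For $0<\zeta\le\mu^2$, let $\psi(z)=|z|/2$ if $|z|\ge\zeta$, and $\psi(z)=(z^2+\zeta^2)/(4\zeta)$ otherwise. Define
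$$M(a,b)=\tfrac12(a+b)-\psi(a-b),\qquad F=M(U,Z)+(\|x\|-3R)_+^2.$$
The map $M$ is $C^1$, concave and nondecreasing in each argument. It commutes with adding a common constant and is within $\zeta$ of the minimum. Since $U-\|x\|^2$ and $Z-\|x\|^2$ are concave, so is $F-2\|x\|^2$.

**Regularity.** On the set $\{Z=U\}$ we have $\nabla U=\mu x/\|x\|$ and $\|\nabla Z\|\ge\mu$. We claim that the angle between these vectors is at most $3\pi/4$.

If $s\le0$ or $s\ge r$, then $\langle x,\nabla Z\rangle\ge0$. Suppose that $0<s<r$. The inequality $(H')^2\le-4H$ holds at $0$, and it persists because $H'\le0$ and $|H''|\le2$. Since $Z=U\ge0$, it gives $|H'|\le2\|y\|$. Thus $\nabla Z$ makes an angle at most $\pi/4$ with $y$, while $x$ makes an angle at most $\pi/2$ with $y$. This proves the claim.

Every convex combination of the two gradients therefore has norm greater than $\mu/3$ on $\{Z=U\}$. By compactness we can choose $\zeta$, uniformly in $r$ and $e$, so that $\|\nabla F\|\ge\mu/4$ on $\{|Z-U|\le\zeta\}$.

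Elsewhere in $3RB$, the function $F$ coincides locally with $U$ or $Z$. Its gradient has norm at least $\mu$, except possibly where $F=Z$ and $s\ge r-1$, and there $\|\nabla F\|=2\sqrt G$. Throughout $3RB$ we have $G\le4$. At distance $v$ outside $3RB$, we have $\|\nabla F\|=\mu+2v$ and $G\le4+\mu v+v^2$. Hence $F$ is regular.

**Information.** Take $F^0=U+(\|x\|-3R)_+^2$. Then $F=F^0$ outside $3RB$. Inside,
$$|F-F^0|\le\zeta+4\cdot\mathbf 1\{\|x-re\|\le5\}+\big(\mu^2+3\mu\|x\|-\|y\|^2\big)_+.$$
Indeed, $H(s)=-\mu^2-2\mu s$ for $s\le r-2$, while $Z>U$ if $s>r-2$ and $\|x-re\|>5$.

It follows that $G(x)\le1/2$ requires $\|x-re\|\le5$, which has probability at most $CR^{-d}$. The spherical cap bound gives
$$\mathbb E(F-F^0)^2\le C\Big(R^{-d}+\mu^4+\sup_{\mu\le v\le3R}\mu^2v^2(\mu/v)^{(d-1)/2}\Big)\le C\big(R^{-d}+\mu^4\big).$$
Since $R^{-d}=\lambda^{-d(d+3)/(d+5)}$, Propositions 4 and 5 give the theorem. ∎
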